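\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\LARGE \bf When Strength Hurts in a Sequential Contest with Failures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask how much a player can lose by becoming stronger in the sequential contest with failures of Pannunzio, Shaffer, Shaver and Sundaram. We normalize the prizes to $0$ and $1$, fix a rule for resolving indifference, and let $K$ be the factor by which a higher ability or a lower failure cost raises the ratio ability$/(1+\text{cost})$. There are three results. First, with two players and a common failure exponent, the follower can lose a fraction of their utility arbitrarily close to $1/(4K)$, and never more. We also find the exact constant for unequal exponents. Second, with any number of players and a common exponent, no player loses more than $1/K$, and this bound is approached as the number of players grows. Third, for a last mover with zero failure cost, the opponents can be chosen so that the winning probability, as a function of ability on a narrow window, uniformly approximates any continuous function with values in $[0,1/2]$. They can also be chosen to make it exactly proportional to any prescribed positive numbers at any finite set of abilities.
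\end{abstract}

\section{Introduction}\label{sec:intro}
In a \textit{sequential contest with failures}, players take turns choosing an effort. A larger effort is more likely to fail, failing is costly, and the largest successful effort wins. Pannunzio, Shaffer, Shaver and Sundaram~\cite{PSSS} solve this game for two players whose failure probabilities are power functions with a common exponent. In the discussion of their Corollary~1, they conclude that each player benefits from a higher ability and from a lower failure cost. They expect their insights to extend beyond a common exponent, and they propose games with more players as future work. This paper determines how much of that monotonicity can be guaranteed.

The version without failure costs is known as a game of boldness. Gerchak and Henig~\cite{GH} show that sequential play favors later competitors, and Henig and O'Neill~\cite{HO} compare the fairness of several rules for information and order of play. Alpern and Howard~\cite{AH} solve a simultaneous version with many equally skilled players. These works concern optimal play and fairness, whereas we vary the strength of one player against a fixed heterogeneous field.

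It is well known that strength can be a liability in other games. Examples include three-person duels~\cite{KB}, strategic investment~\cite{FT}, and all-pay auctions with spillovers, where lowering a player's costs can lower that player's payoff~\cite{BT}. In Siegel's generic all-pay contests~\cite{Siegel}, by contrast, payoffs are given by a simple formula involving the players' \textit{reaches}, the highest scores they can choose without a loss even when sure to win. We borrow this notion. Here reaches do not determine payoffs, but they bound them from both sides. We know of no earlier bound on the harm from strength in contests with failures.

We make the following contributions, for normalized utilities and the equilibrium specified in Section~\ref{sec:model}. Below, $K$ is the factor by which a player's reach grows when their ability rises or their cost falls.
\begin{enumerate}
\item For two players, the monotonicity stated in~\cite{PSSS} fails for the follower, although the utility formulas there are unaffected. The sharp replacement is that the follower keeps at least a fraction $1-1/(4K)$ of their utility. We obtain the sharp constant for every pair of exponents.
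\item For any number of players with a common exponent, the loss is at most $1/K$. No smaller bound holds for all numbers of players.
\item For a last mover with zero failure cost, we construct opponents that produce any ranking of any finite set of abilities. On a narrow window of abilities, they produce approximately any continuous utility curve with values in $[0,1/2]$. Two opponents already make the ratio of the utilities before and after an improvement unbounded.
\end{enumerate}

Section~\ref{sec:model} sets up the game. Section~\ref{sec:bounds} proves the two sharp bounds. Section~\ref{sec:curves} gives the constructions and numerical examples, and Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}\label{sec:model}
There are $n\ge2$ players, who move in the order $n,n-1,\dots,1$. Each observes all earlier efforts and outcomes and chooses one effort $x\ge0$. Player $i$ fails independently with probability $\min\{1,(x/x_{i_{\max}})^r\}$, where $r\ge1$. The largest successful effort wins, and ties go to the later mover. Choosing effort $0$ is called \textit{folding}. The \textit{record} is the largest effort successfully invested so far, and is initially $0$. We normalize the prizes to $1$ and $0$, so that Player $i$'s utility is
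\[
u_i=\Pr[i\text{ wins}]-c_i\Pr[i\text{ fails}],\qquad c_i\ge0.
\]
For $n=2$ this is the game of~\cite{PSSS}, where $u_i$ and $c_i$ are written $\bar u_i$ and $\bar c_i$.

\subsection{Abilities, Reaches and Improvements}
We measure effort by $t=x^r$ and call $m_i\triangleq x_{i_{\max}}^r>0$ the \textit{ability} of Player $i$. The failure function and the \textit{reach} of a player of \textit{type} $(m_i,c_i)$ are then
\[
f_i(t)=\min\{1,t/m_i\},\qquad \theta_i\triangleq\frac{m_i}{1+c_i}.
\]
An effort $t\le m_i$ that wins whenever it succeeds has utility $1-t/\theta_i$. In the notation of~\cite{PSSS}, $\theta_1=x_{\text{threshold}}^r$.

An \textit{improvement} changes one player's type from $(m,c)$ to $(m^+,c^+)$, where $m^+\ge m$ and $c^+\le c$. The other types and the order of play stay fixed, and types are commonly known both before and after. We write $\theta,\theta^+$ for the player's reaches and $u,u^+$ for their equilibrium utilities. The \textit{size} of the improvement is $K\triangleq\theta^+/\theta\ge1$.

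\subsection{Equilibrium Strategies}
Let $P_j(y)$ be the probability that a record $y$ survives Players $j,\dots,1$. Starting from $P_0\equiv1$, backward induction gives the utility of an effort $t$ that is at least the record:
\begin{equation}\label{eq:U}
U_j(t)=(1-f_j(t))P_{j-1}(t)-c_jf_j(t).
\end{equation}
If $U_j\le0$ on $[y,\infty)$, Player $j$ folds at record $y$, and we set $\phi_j(y)=1$. Otherwise Player $j$ attempts the largest maximizer $t_j(y)$ of $U_j$ on $[y,\infty)$, and we set $\phi_j(y)=f_j(t_j(y))$. Then
\begin{equation}\label{eq:P}
P_j(y)=\phi_j(y)P_{j-1}(y).
\end{equation}
The Appendix verifies that these strategies are well defined and subgame perfect. Unless stated otherwise, utilities refer to this equilibrium. For $n=2$ it is the equilibrium of~\cite{PSSS}, except at the boundary where the leader is indifferent between two positive efforts and~\cite{PSSS} selects the smaller one.

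In particular, Player 1 matches a record $y<\theta_1$ and earns $1-y/\theta_1$, and folds otherwise. Thus
\begin{equation}\label{eq:P1}
P_1(y)=\begin{cases}y/m_1,&y<\theta_1,\\ 1,&y\ge\theta_1.\end{cases}
\end{equation}

\section{Sharp Bounds on the Loss from an Improvement}\label{sec:bounds}
An improvement never hurts the first mover, since it leaves $P_{n-1}$ unchanged and weakly raises $U_n$. Any other player's improvement can change what the earlier players attempt.

\subsection{Two-Player Analysis}
In this subsection only, the players may have different exponents $r_1$ and $r_2$. We set $t=x^{r_1}$, $m_i=x_{i_{\max}}^{r_1}$ and $\gamma\triangleq r_2/r_1$. Then $f_1$ is as before and $f_2(t)=\min\{1,(t/m_2)^\gamma\}$.

\begin{theorem}\label{thm:two}
Let $n=2$ and define
\[
\beta\triangleq\max_{s\ge0}s(1-s^\gamma)=\gamma(1+\gamma)^{-1-1/\gamma},
\]
so that $\beta=1/4$ for a common exponent. Every improvement of Player 1 of size $K$ satisfies
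\[
u^+\ge\left(1-\frac{\beta}{K}\right)u.
\]
For every $\gamma>0$ and $K>1$, the pair $(u,u^+)$ can be made arbitrarily close to $(1,1-\beta/K)$, by an improvement in ability alone or in cost alone.
\end{theorem}

\begin{proof}
Rescale effort so that $m_2=1$, and let $Q(t)=t(1-t^\gamma)$. Let $t$ and $t^+$ be the leader's efforts before and after the improvement. By~\eqref{eq:U} and~\eqref{eq:P1}, $t<1$ and $t\le\theta$. The leader therefore folds ($t=0$), \textit{deters} ($t=\theta$) or \textit{competes} ($0<t<\theta$). In each case
\[
u=t^\gamma+(1-t^\gamma)(1-t/\theta)=1-Q(t)/\theta,
\]
and likewise $t^+\le\theta^+$ and $u^+=1-Q(t^+)/\theta^+$. We distinguish the leader's behavior before the improvement.

\textit{Case 1: The leader folds.} The improvement weakly lowers $P_1$, and hence $U_2$, at every effort. The leader still folds, and $u^+=1$.

\textit{Case 2: The leader deters.} Here $u=\theta^\gamma<1$, and
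\begin{align*}
u^+-u&=(1-\theta^\gamma)\Big(1-\frac{t^+}{\theta^+}\Big)-\frac{t^+(\theta^\gamma-(t^+)^\gamma)}{\theta^+}\\
&\ge-\frac{\beta\theta^{1+\gamma}}{\theta^+}=-\frac{\beta}{K}\,u.
\end{align*}

\textit{Case 3: The leader competes.} We show that $u^+\ge u$. First, the leader does not deter after the improvement. This is clear if $\theta^+\ge1$, so assume $\theta^+<1$ and fix $s=t/\theta<1$. With $p=1/(1+c)$ and $q=\theta^\gamma$, the difference $U_2(s\theta)-U_2(\theta)$ equals
\[
ps(1-qs^\gamma)-c_2qs^\gamma-1+(1+c_2)q.
\]
It is positive because $t$ is the largest maximizer. The expression is nondecreasing in $p$ and in $q$ on $[0,1]^2$, and the improvement weakly raises both. So after the improvement, $s\theta^+$ is strictly better for the leader than $\theta^+$.

If the leader now folds, then $u^+=1$. Suppose the leader still competes. Before the improvement, $U_2$ agrees on $[0,\min\{\theta,1\})$ with
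\[
\psi_m(v)=Q(v)/m-c_2v^\gamma,\qquad 0\le v\le1.
\]
Thus $t$ is an interior local maximizer of $\psi_m$, with $\psi_m(t)>0$. The function
\[
v^{1-\gamma}\psi_m'(v)=\frac{v^{1-\gamma}-(1+\gamma)v}{m}-c_2\gamma
\]
is strictly decreasing if $\gamma\ge1$ and strictly concave if $\gamma<1$. Hence $\psi_m$ has at most one interior local maximizer. Since $\psi_m\le0$ at both endpoints, $t$ is its unique global maximizer. Similarly, $t^+$ is the unique global maximizer of $\psi_{m^+}$. If $m^+=m$, then $t^+=t$. Otherwise, adding $\psi_m(t)\ge\psi_m(t^+)$ to $\psi_{m^+}(t^+)\ge\psi_{m^+}(t)$ gives $Q(t^+)\le Q(t)$. In both cases $u^+\ge u$.

\textit{Sharpness.} Take $c_2=0$ and $1/K<\theta<1$. Choose $m\ge K$ so large that $\beta/m<1-\theta^\gamma$, and set $c=m/\theta-1$. Competing earns the leader at most $\beta/m$, so the leader deters and $u=\theta^\gamma$. Now raise the reach to $K\theta>1$, either by setting $m^+=Km$ or by setting $c^+=m/(K\theta)-1\ge0$. Then $U_2=Q/m^+$ on $[0,1]$, so $Q(t^+)=\beta$ and $u^+=1-\beta/(K\theta)$. Let $\theta\uparrow1$.
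\end{proof}

{\bf Key insights:} A weak follower tempts the leader into a risky attempt at deterrence, and wins for free when that attempt fails. An improvement can remove the temptation, and the proof shows that this is the only way the follower can be hurt. With a common exponent, a publicly observed handicap multiplies the follower's utility by at most $4/3$, and this constant is sharp. For integer $\gamma$, the corresponding constant $1/(1-\beta)$ coincides with the price of anarchy of selfish routing with polynomial latencies of degree $\gamma$~\cite{Roughgarden}. The estimate in Case 2 is the one used for that problem by Correa, Schulz and Stier-Moses~\cite{CSS}.

\subsection{Many-Player Analysis}
From now on all players have the same exponent. Let $H_n\triangleq1+\frac12+\dots+\frac1n$.

\begin{theorem}\label{thm:many}
Fix a player $i$ and let $\Theta\triangleq\max_{j\ne i}\theta_j$. In every pure subgame perfect equilibrium,
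\begin{equation}\label{eq:sandwich}
1-\frac{\Theta}{\theta_i}\le u_i\le\frac{\theta_i}{\Theta}.
\end{equation}
Consequently, whichever such equilibria are played before and after an improvement of size $K$,
\begin{equation}\label{eq:loss}
u-u^+\le u(1-u^+)\le\frac1K.
\end{equation}
Conversely, for every $n\ge2$ and $K>1$, an improvement of Player 1 of size $K$, in ability alone or in cost alone, can make $(u,u^+)$ arbitrarily close to
\[
\left(1,\;1-\frac{1-H_n/n}{K}\right).
\]
\end{theorem}

{\bf Key insights:} Since $H_n/n\to0$, the worst loss over all contests is exactly $1/K$. The bound does not depend on the number of opponents, their types, or the order of play. For $K$ near $1$, a slight improvement can turn an almost certain winner into an almost certain loser.

The proof uses two lemmas, which hold in every pure subgame perfect equilibrium and after every history.

\begin{lemma}\label{lem:guarantee}
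No player succeeds with an effort above their reach. If the record and the reaches of all later players are at most $T<\theta_j$ when Player $j$ moves, then Player $j$'s utility and winning probability are both at least $1-T/\theta_j$.
\end{lemma}
\begin{proof}
An effort above $\theta_j$ has negative utility if $c_j>0$, and surely fails if $c_j=0$. This gives the first claim. In the second, any effort $t\in(T,\theta_j)$ therefore wins whenever it succeeds, and earns $1-t/\theta_j$. Let $t\downarrow T$, and note that the winning probability is at least the utility.
\end{proof}

\begin{lemma}\label{lem:large}
Fix $s>0$, and call a player large if their reach exceeds $s$. Let $T_j=\max\{s,\theta_1,\dots,\theta_j\}$, and let $E_j$ be the event that no large player among $1,\dots,j$ wins. If the record is at most $s$ when Player $j$ moves, then $E_j$ has conditional probability at most $s/T_j$.
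\end{lemma}
\begin{proof}
We use induction on $j$. The case $j=0$, at the end of the game, is trivial because $T_0=s$. Let $j\ge1$, let $T=T_{j-1}$, and let $t$ be Player $j$'s effort.

If Player $j$ succeeds with $t>s$, then by Lemma~\ref{lem:guarantee} Player $j$ is large and only a large player can displace them. So $E_j$ does not occur. In every other outcome the record stays at most $s$, and the event $E_{j-1}\supseteq E_j$ has conditional probability at most $s/T$. This proves the claim when $\theta_j\le T$.

Suppose $\theta_j>T$. Then Player $j$ is large and, by Lemma~\ref{lem:guarantee}, wins with some probability $\pi\ge1-T/\theta_j$. If $t>s$, then
\[
\Pr[E_j]\le f_j(t)\frac sT\le(1-\pi)\frac sT.
\]
If $t\le s$, we use that $E_{j-1}$ is the disjoint union of $E_j$ and the event that Player $j$ wins. Since $s\le T$,
\[
\Pr[E_j]\le\frac sT-\pi\le(1-\pi)\frac sT.
\]
In both cases $\Pr[E_j]\le s/\theta_j=s/T_j$.
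\end{proof}

\subsection{Theorem 2 Proof}
\begin{proof}
The lower bound in~\eqref{eq:sandwich} follows from Lemma~\ref{lem:guarantee} if $\theta_i>\Theta$, and from $u_i\ge0$ otherwise. For the upper bound, apply Lemma~\ref{lem:large} with $s=\theta_i$ and $j=n$. Player $i$ is not large, so $u_i\le\Pr[E_n]\le\theta_i/\Theta$.

An improvement does not change $\Theta$. Since $u,u^+\in[0,1]$,
\[
u-u^+\le u(1-u^+)\le\frac{\theta}{\Theta}\cdot\frac{\Theta}{\theta^+}=\frac1K.
\]

For the converse, give all $n-1$ opponents the type $(1,0)$. Give Player 1 a reach $\theta$ with $\max\{1/K,1-1/n\}<\theta<1$ and an ability $m\ge\max\{K,1/(1-\theta)\}$. As in Theorem~\ref{thm:two}, the reach can be raised to $K\theta>1$ through ability alone or cost alone.

\textit{Before the improvement,} every opponent attempts $\max\{y,\theta\}$ at each record $y<1$. Indeed, if Players $2,\dots,j-1$ do so, then
\[
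U_j(t)=\begin{cases}(1-t)\,t\,\theta^{j-2}/m,&t<\theta,\\ (1-t)\,t^{j-2},&\theta\le t\le1.\end{cases}
\]
The first branch is less than $U_j(\theta)$ by the choice of $m$. The second is strictly decreasing because $\theta>(j-2)/(j-1)$. So Player $j$ does the same. Player 1 earns $1$ if all opponents fail and $0$ otherwise, which gives $u=\theta^{n-1}$.

\textit{After the improvement,} each Player $j\ge2$ attempts $\max\{y,b_j\}$ at each record $y<1$, where $b_j=1-1/j$. (These are the strategies of the game with identical players and no failure costs, the setting of~\cite{GH,HO}. We derive them for completeness.) If Players $2,\dots,j-1$ do so, then on $[0,1]$,
\[
U_j(t)=\frac{1-t}{m^+}\prod_{k=1}^{j-1}\max\{t,b_k\}.
\]
For $1\le k<j$, this is a positive multiple of $(1-t)t^k$ on $[b_k,b_{k+1}]$, and so is strictly increasing there. On $[b_j,1]$ it is a positive multiple of $(1-t)t^{j-1}$ and is strictly decreasing. This completes the induction.

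Player 1 therefore faces the record $b_j$, where $j$ is the first opponent to succeed, or $j=1$ if none does. Each $j$ has probability $\frac1j\prod_{k>j}b_k=\frac1n$. The expected record is $1-H_n/n$, and so
\[
u^+=1-\frac{1-H_n/n}{K\theta}.
\]
Letting $\theta\uparrow1$ finishes the proof.
\end{proof}

\section{Arbitrary Utility Curves}\label{sec:curves}
Theorem~\ref{thm:many} limits the size of a loss. One might also hope for a multiplicative bound as in Theorem~\ref{thm:two}, or for a limit on how often utility can change direction. Our main construction rules out both.

Throughout this section Player 1 has type $(z,0)$. Their utility $u_1(z)$ against a fixed list of opponents is then their probability of winning.

\begin{theorem}\label{thm:any}
The following hold with a common exponent.

\noindent (a) For every continuous $g:[0,1]\to[0,1/2]$ and every $\rho>0$, there are a finite list of opponents and an $\eta\in(0,\rho)$ such that
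\[
|u_1(1+\eta w)-g(w)|\le\rho\quad\text{for all }w\in[0,1].
\]
(b) For all abilities $0<z_1<\dots<z_L$ and all positive numbers $g_1,\dots,g_L$, there are a finite list of opponents and a $\lambda>0$ such that
\[
u_1(z_l)=\lambda g_l\quad\text{for }l=1,\dots,L.
\]
\end{theorem}

{\bf Key insights:} Part (a) prescribes the winning probabilities and lets the construction choose the scale of the abilities. Part (b) prescribes the abilities and lets it choose the scale of the probabilities, which may be very small. The two scales cannot both be prescribed: for example, \eqref{eq:loss} gives $u_1(3)\ge u_1(1)-1/3$ against any opponents. The statement is in the spirit of the ``anything goes'' theorems of general equilibrium theory~\cite{Debreu}, although the proof is unrelated.

The mechanism differs from that of Theorem~\ref{thm:two}. Player 2 acts as a \textit{guard}, who attempts only a moderate effort but is willing to match a high one. This threat keeps the earlier players out. When Player 1 improves, all opponents become less willing to compete, and those with the highest failure costs retreat fastest. If the guard retreats past an earlier player, that player enters with an effort close to Player 1's reach.

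\subsection*{Building the Proof of Theorem~\ref{thm:any}}
For each opponent $j\ge2$, define the \textit{cutoff} $a_j$ and its running maximum by
\[
a_j\triangleq m_j-c_jz,\qquad A_j\triangleq\max\{a_2,\dots,a_j\}.
\]
The next lemma solves a family of games in which the cutoffs determine who takes part. Its condition $c_2c_j\ge1$ is the condition from~\cite[Theorem~2]{PSSS} under which one of two players always folds.

\begin{lemma}\label{lem:ladder}
Let $\varepsilon=1-a_2/z$. Suppose that $\varepsilon\le1/2$, that $a_j<z$ for all $j\ge2$, and that
\[
c_2c_j\ge1,\quad c_jc_k\ge\varepsilon\qquad\text{for all }j,k\ge3.
\]
Let $J=\{j\ge3:a_j>A_{j-1}\}$. Then Player 2 attempts $\max\{y,a_2/2\}$ at records $y<a_2$, and each $j\in J$ attempts $\max\{y,A_{j-1}\}$ at records $y<a_j$. In all other cases the opponents fold. With $p_j=A_{j-1}/m_j$,
\begin{multline}\label{eq:ladder}
u_1(z)=\Big[1-\frac{a_2}{2z}\Big(1-\frac{a_2}{2m_2}\Big)\Big]\prod_{j\in J}p_j\\
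+\sum_{j\in J}\Big(1-\frac{A_{j-1}}{z}\Big)(1-p_j)\prod_{k\in J,\,k>j}p_k,
\end{multline}
and the sum in the second line lies in $[0,\varepsilon]$.
\end{lemma}
\begin{proof}
Since $\theta_j=(a_j+c_jz)/(1+c_j)$, we have $a_j\le\theta_j<z$. Efforts $t\ge\theta_j$ have $U_j(t)\le0$. For $t<\theta_j$, equations~\eqref{eq:U}--\eqref{eq:P1} give
\[
U_j(t)=\frac{t}{zm_j}\big[(m_j-t)R(t)-c_jz\big],
\]
where $R=\phi_2\cdots\phi_{j-1}$. When $R(t)=1$ this becomes
\begin{equation}\label{eq:parabola}
\frac{t(a_j-t)}{zm_j},
\end{equation}
which proves the claim for Player 2.

Let $j\ge3$, assume the claim for smaller indices, and let $t<\theta_j$. A Player $k$ who does not fold at record $t$ attempts less than $\theta_k$, so $\phi_k(t)\le1/(1+c_k)$. There are three ranges.
\begin{itemize}
\item If $t<a_2$, Player 2 does not fold. Since $c_2c_j\ge1$,
\[
(m_j-t)R(t)\le\frac{(1+c_j)z}{1+c_2}\le c_jz.
\]
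\item If $a_2\le t<A_{j-1}$, the smallest $k$ with $a_k=A_{j-1}$ belongs to $J$ and does not fold. Since $c_jc_k\ge\varepsilon$,
\[
(m_j-t)R(t)\le\frac{(c_j+\varepsilon)z}{1+c_k}\le c_jz.
\]
\item If $t\ge A_{j-1}$, then $R(t)=1$.
\end{itemize}
Thus $U_j$ is positive exactly on $[A_{j-1},a_j)$, which is empty unless $j\in J$. On this interval it equals~\eqref{eq:parabola}, which is strictly decreasing because $A_{j-1}\ge z/2>a_j/2$. This gives Player $j$'s strategy.

If all members of $J$ fail, Player 2 attempts $a_2/2$, which yields the first line of~\eqref{eq:ladder}. If $j\in J$ is the first to succeed, the remaining opponents fold and Player 1 earns $1-A_{j-1}/z\in[0,\varepsilon]$. This yields the second line and its bound.
\end{proof}

Each cutoff is a linear function of $z$. On a narrow window, choosing the opponents therefore amounts to choosing an ordered list of lines.

\begin{lemma}\label{lem:lines}
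For $2\le j\le n$, let $\ell_j(w)=d_j-c_jw$, where $c_j>0$, and $c_2c_j\ge1$ for $j\ge3$. Define
\[
J(w)=\{j\ge3:\ell_j(w)>\ell_k(w)\text{ for all }2\le k<j\}.
\]
For each small $\eta>0$ there are opponents with costs $c_j$ such that, as $\eta\to0$,
\begin{equation}\label{eq:limit}
u_1(1+\eta w)\to\Big(\frac12+\frac1{4(1+c_2)}\Big)\prod_{j\in J(w)}\frac1{1+c_j}
\end{equation}
uniformly in $w\in[0,1]$.
\end{lemma}
\begin{proof}
Subtracting a common constant from the lines does not change $J(w)$, so assume that every $d_j<0$. Set $m_j=1+c_j+\eta d_j$. At $z=1+\eta w$ the cutoffs are $a_j=1+\eta\ell_j(w)<z$. Hence $J=J(w)$, and $\varepsilon=O(\eta)$ uniformly in $w$. For small $\eta$, Lemma~\ref{lem:ladder} applies on the whole window. In~\eqref{eq:ladder} we have $z\to1$, $a_j\to1$ and $m_j\to1+c_j$ uniformly, which gives~\eqref{eq:limit}.
\end{proof}

Two lines are enough to show that no multiplicative bound like that of Theorem~\ref{thm:two} holds for three players.

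\begin{corollary}\label{cor:three}
For every $\rho>0$ there are two opponents and an $\eta\in(0,\rho)$ such that $u_1(1)>1/2$ and $u_1(1+\eta)<\rho$.
\end{corollary}
\begin{proof}
Take $\ell_2(w)=-2Cw$ and $\ell_3(w)=-C/2-Cw$ with $C\ge\max\{1,1/\rho\}$. Then $J(0)=\emptyset$ and $J(1)=\{3\}$. The limit in~\eqref{eq:limit} exceeds $1/2$ at $w=0$ and is less than $1/(1+C)$ at $w=1$.
\end{proof}

\subsection{Theorem 3(a) Proof}
\begin{proof}
By uniform approximation we may assume that $g>0$ and that $G=-\ln(2g)\ge0$ is piecewise linear, with nodes $w_l=l/L$ for $l=0,\dots,L$. Then
\[
G(w)=\sum_{l=0}^LG(w_l)\Lambda_l(w),
\]
where $\Lambda_l(w)=\max\{0,1-L|w-w_l|\}$. We build one group of lines for each term.

Fix $\delta>0$ and start with $\ell_2(w)=-w/\delta$. For $l=0,\dots,L$ in turn, append the two lines
\[
B_l-2\delta w\pm\delta(w-w_l),
\]
followed by the $N_l=\lceil G(w_l)/\ln(1+2\delta)\rceil$ parallel lines
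\[
B_l-2\delta w+\frac{\delta q}{LN_l},\qquad q=1,\dots,N_l.
\]
Choose $B_l$ so large that on $[0,1]$ this group lies above $\ell_2$ and all previous groups. The new costs are $\delta$, $3\delta$ and $2\delta$, while $c_2=1/\delta$. So Lemma~\ref{lem:lines} applies.

The maximum of the first two lines of group $l$ is $B_l-2\delta w+\delta|w-w_l|$. Hence the $q$th parallel line belongs to $J(w)$ exactly when $q>N_lL|w-w_l|$. The number of such $q$ is within $1$ of $N_l\Lambda_l(w)$.

It follows that the contribution of group $l$ to $\sum_{j\in J(w)}\ln(1+c_j)$ is within $8\delta$ of $G(w_l)\Lambda_l(w)$. The first two lines account for at most $4\delta$, the error in the count for $2\delta$, and the rounding of $N_l$ for $2\delta$. Therefore, for all $w\in[0,1]$,
\[
\Big|\sum_{j\in J(w)}\ln(1+c_j)-G(w)\Big|\le8(L+1)\delta.
\]
As $\delta\to0$, the right side of~\eqref{eq:limit} converges uniformly to $\frac12e^{-G}=g$. Choose $\delta$ small, and then $\eta$ small.
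\end{proof}

\subsection{Theorem 3(b) Proof}
\begin{proof}
We use one block of opponents for each ability. Choose $D\ge2$ with
\begin{equation}\label{eq:D}
(D-1)(z_{l+1}-z_l)\ge z_l\quad\text{for all }l<L,
\end{equation}
and set $M=2D^3$. Let $\varepsilon\in(0,1/2]$ satisfy $(1-\varepsilon)z_{l+1}>z_l$ for all $l<L$. Block $l$ has two parameters, an integer $N_l\ge1$ and a number $\sigma_l\in[D,D^3]$. In increasing order of index, it consists of a guard of type
\[
\big((M-\varepsilon)z_l,\;M-1\big)
\]
and $N_l$ \textit{challengers} of types
\[
\big((\sigma_l-\varepsilon e_q)z_l,\;\sigma_l-1\big),\qquad e_q=1-\frac{q}{2N_l},
\]
for $q=1,\dots,N_l$. Indices increase from block $1$ to block $L$, so block $L$ moves first. Every opponent's cost is at least $D-1\ge1$. The guard of block $l$ has reach $\tau_l=(1-\varepsilon/M)z_l$. Its challengers have reach at most $\tau_l$, because $e_q/\sigma_l\ge1/M$.

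Fix $l$ and let $z=z_l$. We determine the play of each block.

\textit{Step 1: Blocks $h<l$ always fold.} By~\eqref{eq:D}, a member $j$ of such a block has
\[
a_j<z_h-c_j(z_l-z_h)\le0.
\]
Since $P_{j-1}(t)\le t/z$, expression~\eqref{eq:parabola} is an upper bound for $U_j$ on $[0,m_j]$. Thus $U_j\le0$ everywhere, and these players can be deleted.

\textit{Step 2: Block $l$ follows Lemma~\ref{lem:ladder}.} Its cutoffs are $(1-\varepsilon)z$ for the guard and $(1-\varepsilon e_q)z$ for the challengers, and they increase with the index. So the lemma applies, with every challenger in $J$. Let $v_l$ be Player 1's utility when block $l$ begins at record $0$. By~\eqref{eq:ladder}, $v_l$ is continuous in $\sigma_l$, and as $\varepsilon\to0$,
\[
v_l\to\kappa\,\sigma_l^{-N_l},\qquad\kappa\triangleq\frac12+\frac1{4M}.
\]

\textit{Step 3: In blocks $h>l$, only the guard takes part.} Put $T_l=z_l$, and $T_h=\tau_h$ for $h>l$. We show by induction on $h\ge l$ that the probability $P(t)$ that a record $t$ survives blocks $h,\dots,1$ and Player 1 satisfies
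\begin{equation}\label{eq:inv}
P(t)\le t/T_h\ \text{ for }t<T_h,\quad P(t)=1\ \text{ for }t\ge T_h.
\end{equation}
For $h=l$ this holds because $P\le P_1$ and none of these players has reach above $z_l$.

Let $h>l$, and write $T=T_{h-1}$, so that $T\le z_{h-1}<\tau_h$. By~\eqref{eq:D}, the type $(m,c)$ of the guard of block $h$ satisfies
\[
m-cT\ge(1-\varepsilon)z_h+(M-1)(z_h-z_{h-1})\ge2T.
\]
By the induction hypothesis, the guard's utility from an effort $t\le T$ is at most
\[
\frac{t(m-cT-t)}{Tm},
\]
with equality at $t=T$. This bound is strictly increasing on $[0,T]$. On $[T,m]$ the utility is $1-t/\tau_h$. So the guard attempts $\max\{y,T\}$ at records $y<\tau_h$, and folds otherwise. With the guard included, the survival probability is at most $t/m$ for $t<\tau_h$, and is $1$ for $t\ge\tau_h$.

A challenger $j$ of block $h$ therefore has, for $t<\theta_j\le\tau_h$,
\begin{equation}\label{eq:blocked}
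U_j(t)\le\frac tm-\frac{c_jt}{m_j}\le0,
\end{equation}
since $m_j/c_j\le2\theta_j\le M\tau_h=m$. Hence these challengers always fold, and~\eqref{eq:inv} holds for $h$.

\textit{Step 4: Choice of parameters.} At record $0$, the guard of a block $h>l$ attempts $T_{h-1}\ge z_l$, and a success leaves Player 1 with utility $0$. Therefore
\[
u_1(z_l)=v_l\prod_{h>l}\frac{T_{h-1}}{(M-\varepsilon)z_h}.
\]
This is continuous in $\sigma_l$ and does not depend on $N_h$ or $\sigma_h$ for $h\ne l$. As $\varepsilon\to0$ it tends to $\mu_l\sigma_l^{-N_l}$, where $\mu_l=\kappa M^{l-L}z_l/z_L$.

Choose $\lambda>0$ so small that $\mu_l/(\lambda g_l)\ge D^2$ for all $l$. Let $N_l=\lceil\log_D(\mu_l/(\lambda g_l))\rceil-1\ge1$. Then
\[
\mu_lD^{-3N_l}<\lambda g_l<\mu_lD^{-N_l}.
\]
Fix $\varepsilon$ so small that, for every $l$, $u_1(z_l)$ is above $\lambda g_l$ at $\sigma_l=D$ and below it at $\sigma_l=D^3$. The intermediate value theorem, applied to each $\sigma_l$ separately, gives $u_1(z_l)=\lambda g_l$ for all $l$.
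\end{proof}

\begin{remark}
A single block also shows that, against heterogeneous opponents, moving last can be worse than moving first by an arbitrarily large factor. Take $L=1$, $z_1=1$ and $\sigma_1=D=2$, so that $M=16$. By Lemma~\ref{lem:ladder}, a player of type $(1,0)$ who moves last wins with probability at most $2^{-N_1}+\varepsilon$. If that player moves first, the guard moves last, and the challengers fold by~\eqref{eq:P1} and~\eqref{eq:blocked}. The effort $1/2$ then wins with probability $1/(4(16-\varepsilon))>1/64$.
\end{remark}

\subsection{Numerical Examples}
\begin{table*}
\centering
\begin{tabular}{c|ccc|cc|c}
\hline
Row & $(m_1,c_1)$ & $(m_2,c_2)$ & $(m_3,c_3)$ & Effort of Player 2 & Effort of Player 3 & $u_1$\\
\hline
1 & $(96,1/3)$ & $(100,0)$ & -- & 72 & -- & 0.720\\
2 & $(104,1/3)$ & $(100,0)$ & -- & 50 & -- & 0.679\\
3 & $(96,1/4)$ & $(100,0)$ & -- & 50 & -- & 0.674\\
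\hline
4 & $(1000,0)$ & $(20998,20)$ & $(10996,10)$ & 499 & folds & 0.513\\
5 & $(1001,0)$ & $(20998,20)$ & $(10996,10)$ & 489 & 978 & 0.067\\
\hline
\end{tabular}
\caption{Improvements that hurt Player 1. Efforts are those chosen at record $0$.}\label{tab:examples}
\end{table*}

Rows 1--3 of Table~\ref{tab:examples} can be checked directly from Theorem~2 and Corollary~1 of~\cite{PSSS} with $r=1$. In row 1 the leader deters. Raising the follower's ability (row 2) or lowering the follower's cost (row 3) makes the leader compete, and the follower's utility falls.

Rows 4 and 5 follow from Lemma~\ref{lem:ladder}. In row 4 the cutoffs are $a_2=998$ and $a_3=996$, so Player 3 stays out. In row 5 they are $a_2=978$ and $a_3=986$, so Player 3 enters. A gain of $0.1\%$ in ability lowers Player 1's winning probability from about $51\%$ to about $7\%$.

\section{Conclusion}\label{sec:conclusion}
In a sequential contest with failures, a player who does not move first can lose by becoming stronger. With a common exponent, the worst loss from an improvement of size $K$ is exactly $1/(4K)$ for two players, and exactly $1/K$ when the number of players is unrestricted. For a last mover with zero failure cost, every ranking of finitely many abilities occurs against some opponents. We have not determined the worst loss for a fixed $n\ge3$, which Theorem~\ref{thm:many} places between $(1-H_n/n)/K$ and $1/K$. It also remains open whether the range $[0,1/2]$ in Theorem~\ref{thm:any}(a) can be enlarged, and which utility curves occur for a player with a large failure cost.

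\section{Appendix}
\subsection{Existence of the Equilibrium}
We use only that each $f_j$ is continuous and nondecreasing, with $f_j(0)=0$ and $f_j(m_j)=1$, and that Player 1 plays as in~\eqref{eq:P1}. So the argument covers unequal exponents.

Suppose $P_{j-1}$ is nondecreasing and right-continuous, as $P_0$ is. Then $U_j$ is right-continuous and upper semicontinuous, and $U_j\le0$ on $[m_j,\infty)$. The value
\[
V_j(y)=\max\Big\{0,\ \sup_{t\ge y}U_j(t)\Big\}
\]
is nonincreasing and right-continuous. It is therefore positive exactly on an interval $[0,\tau)$, possibly empty. On this interval the largest maximizer $t_j(y)$ exists by upper semicontinuity.

Let $y<y'<\tau$. If $y'\le t_j(y)$, then $t_j(y')=t_j(y)$. Otherwise $t_j(y')\ge y'>t_j(y)$. So $t_j$ is nondecreasing. As $y'\downarrow y$, the efforts $t_j(y')$ decrease to some $t^*\ge t_j(y)$, and right-continuity gives $U_j(t^*)=\lim V_j(y')=V_j(y)$. Since $t_j(y)$ is the largest maximizer, $t^*=t_j(y)$. Thus $\phi_j$ and $P_j$ are nondecreasing and right-continuous, and the recursion continues.

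A fold or a failure leaves the record unchanged, so~\eqref{eq:P} is the survival probability, and~\eqref{eq:U} is the utility of any effort at least equal to the record. Smaller efforts earn at most $0$, and folding earns at least $0$. Each prescribed action is therefore optimal after every history.

\end{document}
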